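# Probabilistic Promotion and Relegation: Best Arm Identification up to the Exact Corruption Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget best arm identification (BAI) with $L$ items, $T$ steps, and an adversary with an unknown corruption budget $C$. The algorithm PSS$(u)$ of Zhong, Cheung and Tan trades robustness against accuracy. It attains the error exponent $T/(H_2\log L)$ of Sequential Halving when the corruption per step (CPS) $C/T$ is $O(\Delta/\log L)$, where $\Delta$ is the smallest gap. We show that this trade-off is unnecessary. Our parameter-free algorithm, Probabilistic Promotion and Relegation (PPR), identifies the best item for every CPS below $\Delta/2$, and no algorithm can do so at $\Delta/2$. When the CPS is at most $(1-\gamma)\Delta/2$, PPR fails with probability at most $(L/\gamma)\exp[-\Omega(\gamma^2T/(H_2\log L))]$. A lower bound shows that this exponent is minimax optimal up to an absolute constant, for every $L$ and $\gamma$. The guarantee extends to near-optimal items. Up to an absolute constant in the exponent, it implies the guarantee of PSS$(u)$ for all $u$ simultaneously.

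## 1 Introduction

Suppose that an online retailer must adopt one of $L$ page designs and can test them on $T$ visits. Most designs are clearly poor, so the retailer would like to spend most visits on the few serious contenders. However, some of the traffic comes from bots, which may act in bursts. A short burst can make the best design look poor just when the retailer decides which designs to drop. Testing all designs equally avoids this danger but wastes most of the visits. Must the retailer choose between efficiency and robustness?

Zhong, Cheung and Tan (2021) formalized this problem as *best arm identification* (BAI) with a corruption budget $C$. Their main theorem states that, for $u\in(1,L]$, the output of their algorithm PSS$(u)$ has optimality gap at most $8\lceil\log_uL\rceil C/T$, except with probability

$$
4\lceil\log_uL\rceil(L-1)\exp\Big[-\frac{\lfloor T/\lceil\log_uL\rceil\rfloor}{192\,\tilde H_2(w,L,u)}\Big],
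\qquad
\tilde H_2(w,L,u)=\max_{i\ne1}\frac{\min\{ui,L\}}{\Delta_{1,i}^2}. \tag{1.1}
$$

Here $\Delta_{1,i}$ is the gap of the $i$-th best item. With $u=2$, the exponent has the order $T/(H_2\log L)$ of Sequential Halving (SH), where $H_2=\max_{i\neq1}i/\Delta_{1,i}^2$, but the gap carries a factor $\log L$. With $u=L$ that factor disappears, but the exponent drops to that of uniform sampling. They conjectured that the smallest achievable gap is independent of $L$. They also asked for the exact threshold on the *corruption per step* (CPS) $C/T$.

**Main Contributions.** We give a single algorithm, Probabilistic Promotion and Relegation (PPR), that attains both the exact threshold and the minimax order of the exponent. Its only inputs are $T$ and $L$.

1. For every $\gamma\in(0,1)$, PPR returns an item of gap at most $2C/((1-\gamma)T)$, with error exponent $\Omega(\gamma^2T/(H_2\log L))$. For fixed $\gamma$, its exponent is at least a constant times the one in (1.1), for every $u$ (Theorem 4.1 and Corollary 4.2).
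2. The constant $2$ cannot be lowered. The factor $\gamma^2/\log L$ is minimax optimal, jointly in $\gamma$ and $L$ (Theorems 4.3 and 4.4).
3. One might expect the difficulty to be that of an uncorrupted instance with gaps $\Delta_{1,i}-2C/T$. We show that no algorithm achieves this (Theorem 4.5).

**Novelty.** (i) PPR runs all the rounds of SH at once, as levels of a ladder on which items move up and down. To keep an item low, the adversary must keep paying. (ii) PPR scores an item by the mean of the *upper half* of its phase estimates. This score disregards early phases in which the best item was rarely pulled and looked poor. Yet corruptions alter a difference of two scores by no more than they can alter a difference of two plain averages. (iii) Each early estimate is capped by a low-variance benchmark, so a rarely pulled item cannot win through one lucky phase.

**Literature review.** Without corruptions, Successive Rejects (Audibert et al., 2010) and SH (Karnin et al., 2013) have exponents of order $T/(H_2\log L)$. Carpentier and Locatelli (2016) showed that the logarithm is needed. Zhao et al. (2023) and Li et al. (2026) bound the probability of missing an $\epsilon$-optimal item for all $\epsilon$ simultaneously. Komiyama et al. (2025) give a rate-optimal anytime algorithm. These results do not allow corruptions.

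The corruption model is due to Lykouris et al. (2018), who studied regret, as did Gupta et al. (2019). Altschuler et al. (2019) and Mukherjee et al. (2021) study BAI under random contamination, which is a different model. To our knowledge, (1.1) is the best previous guarantee stated for our setting.

The closest other work is that of Abbasi-Yadkori et al. (2018), who seek the best item in hindsight for an arbitrary reward table fixed in advance. When their results apply to a corrupted table, uniform sampling and their algorithm P1 tolerate any CPS below $\Delta_{1,2}/2$. The resulting exponent is only of order $T(\Delta_{1,2}-2C/T)^2/L$, up to logarithms. They also show that robustness in their sense rules out the rate of SH, even on uncorrupted instances: $H_2$ must be replaced by $H_{\rm BOB}=\Delta_{1,2}^{-1}\max_{i\ne1}i/\Delta_{1,i}$. Our theorem shows that this price disappears when the target is the best *uncorrupted* item.

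We borrow several ideas.

- Randomized pulls, and not eliminating any item permanently, are used by Gupta et al. (2019) and by P1. P1 also pulls items with probability inversely proportional to their rank.
- The ladder recovers from errors like the backtracking walk of Feige et al. (1994).
- The counting argument within one level is that of Karnin et al. (2013).
- The cap is computed by ML-Prod with sleeping experts (Gaillard et al., 2014), with a prior on learning rates as in Koolen and van Erven (2015).
- Theorem 4.4 adapts the construction of Carpentier and Locatelli (2016).

## 2 Problem Setup

We use the model of Zhong et al. (2021). Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. There are $L\ge2$ items, and item $i$ has an unknown reward distribution on $[0,1]$ with mean $w(i)$. For the analysis, we label the items so that $w(1)>w(2)\ge\dots\ge w(L)$, and we put $\Delta_{1,i}=w(1)-w(i)$. Each step $t\in[T]$ proceeds as follows.

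1. Rewards $W_t(i)$, $i\in[L]$, are drawn from these distributions, independently of the past.
2. The adversary sees the past and $W_t$. It chooses $c_t(i)$ such that $\tilde W_t(i)=W_t(i)+c_t(i)\in[0,1]$ for all $i$.
3. The agent draws $i_t$ with fresh randomness from a distribution $p_t$ determined by its past observations. It observes $\tilde W_t(i_t)$.

The adversary may be adaptive and randomized. With $\bar c_t=\max_i|c_t(i)|$, it must satisfy

$$\sum_{t=1}^T\bar c_t\le C .$$

The agent does not know $C$. At the end it outputs an item $i_{\rm out}$. An algorithm is *$(\epsilon_C,\delta)$-PAC* if $\mathbb P[\Delta_{1,i_{\rm out}}>\epsilon_C]\le\delta$.

Let $\mathcal G_t$ be the $\sigma$-field generated by $(W_s,c_s,i_s)_{s\le t}$. Throughout, $M=\lceil\log_2L\rceil$.

## 3 Algorithm

If $T<32M$, PPR outputs an arbitrary item. Assume from now on that $T\ge32M$.

**Phases.** For $m\ge1$, put

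$$B_m=2^{m+2}M,\qquad N_m=\Big\lfloor\frac{T}{2^{2m+3}M}\Big\rfloor,\qquad n_m=B_mN_m .$$

Let $E$ be the largest $m$ with $N_m\ge1$, and put $n_0=\sum_{m=1}^En_m$. The phases are run in the order $E,E-1,\dots,1,0$, so *larger indices come earlier*. Phase $m$ is an interval $I_m$ of $n_m\approx2^{-m-1}T$ steps. For $m\ge1$, it consists of $B_m$ *blocks* of $N_m$ steps each. Steps left after phase $0$ are not used.

All estimates are importance weighted:

$$\hat W_t(i)=\frac{\tilde W_t(i)\,\mathbb I\{i_t=i\}}{p_t(i)},\qquad \hat w_m(i)=\frac1{n_m}\sum_{t\in I_m}\hat W_t(i).$$

**The ladder.** At step $t$, each item has a level $k_t(i)\in[M]$, where level $1$ is the top. Define

$$h_k=\min\{M2^k,L\},\qquad \ell_t(i)=\frac{1/h_{k_t(i)}}{\sum_j1/h_{k_t(j)}} .$$

At the end of each block, all levels are updated simultaneously. The items on level $k$ are ranked by their averages of $\hat W_t$ over the block, with ties broken by a fixed rule. The best $\lceil2^{k-2}\rceil$ of them (all of them, if there are fewer) are *promoted* to level $\max\{k-1,1\}$. The others are *relegated* to level $\min\{k+1,M\}$.

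**The cap.** An *expert* is a triple $a=(j,r,\mathcal A)$. Here $j\in[L]$, the set $\mathcal A\subseteq[E]$ is nonempty, and $r\ge1$ is an integer with

$$\eta_r:=2^{r-15}/\sqrt{LT}\le1/6 .$$

The expert is *awake* during the phases in $\mathcal A$, and its initial weight is $U(a)=L^{-1}2^{-r}3^{-\max\mathcal A}$. At a step $t$ of a phase $m\ge1$, define a distribution $\rho_t$ and a number $y_t$ by

$$\rho_t(j)\propto\sum_{r}\sum_{\mathcal A\ni m}\eta_rU(j,r,\mathcal A),\qquad y_t=\sum_j\rho_t(j)\hat W_t(j).$$

After the step, each awake expert is updated by

$$U(j,r,\mathcal A)\leftarrow U(j,r,\mathcal A)\big[1+\eta_r(\hat W_t(j)-y_t)\big]. \tag{3.1}$$

The *cap* $\bar y_m$ is the average of $y_t$ over $I_m$.

> **Algorithm 1: Probabilistic Promotion and Relegation**
>
> 1. **Input:** $T$ and $L$. Initialize the experts, and let $\mu_E$ be uniform on $[L]$.
> 2. **For** $m=E,E-1,\dots,1$:
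>    - Place every item on level $M$.
>    - At each $t\in I_m$, draw $i_t$ from $p_t=(\ell_t+\mu_m+\rho_t)/3$ and apply (3.1). Update the ladder at the end of each block.
>    - Set $\mu_{m-1}=n_m^{-1}\sum_{t\in I_m}\ell_t$.
> 3. At each $t\in I_0$, draw $i_t$ from $p_t=\mu_0$.
> 4. **Output** an item that maximizes
> $$f(i)=\sum_{m=1}^E\frac{n_m}{n_0}\max\Big\{\hat w_0(i),\ \min\{\hat w_m(i),\bar y_m\}\Big\}.$$

There are $O(L\sqrt T\log(LT))$ experts, so PPR runs in time polynomial in $L$ and $T$.

The three parts of $p_t$ have different roles. The ladder $\ell_t$ reacts quickly when an item starts to look good. The memory $\mu_m$ limits how far a burst of corruption can reduce an item's sampling probability. The part $\rho_t$ ensures that $y_t\in[0,3]$, so the cap has small variance.

To understand the score, ignore the noise and the cap. Let $\kappa_m$ be the average of $\bar c_t$ over $I_m$. The adversary can raise the $m$-th maximum in $f(i)$ by at most $\max\{\kappa_0,\kappa_m\}$. It can lower the $m$-th maximum in $f(1)$ by at most $\min\{\kappa_0,\kappa_m\}$. These two effects add up to

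$$\sum_{m=1}^En_m\big(\max\{\kappa_0,\kappa_m\}+\min\{\kappa_0,\kappa_m\}\big)=\sum_{m=0}^En_m\kappa_m\le C. \tag{3.2}$$

Since $n_0\approx T/2$, the difference of the scores moves by at most about $2C/T$.

## 4 Main Results

### 4.1 Upper Bound

For $0<\epsilon\le\Delta_{1,L}$, define

$$H(\epsilon)=\max_{i:\,\Delta_{1,i}\ge\epsilon}\frac{\min\{Mi,L\}}{\Delta_{1,i}^2},\qquad H^*=H(\Delta_{1,2}).$$

Then $H(\epsilon)\le H^*\le\min\{MH_2,\ L/\Delta_{1,2}^2\}$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every instance, every $T$, every $\epsilon\in(0,\Delta_{1,L}]$ and $\gamma\in(0,1]$, and every adversary with*

$$\frac CT\le(1-\gamma)\frac\epsilon2,$$

*the output of PPR satisfies*

$$\mathbb P[\Delta_{1,i_{\rm out}}\ge\epsilon]\le\frac L\gamma\exp\Big[-\frac{c\,\gamma^2T}{H(\epsilon)}\Big].$$

The algorithm knows none of $\epsilon$, $\gamma$, $C$ and $H(\epsilon)$. The proof gives $c=2^{-50}$, which we have not tried to optimize. This is far smaller than the constant $1/192$ in (1.1), and all comparisons of exponents below are up to absolute constants.

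**Corollary 4.2.** *For every $\gamma\in(0,1)$, PPR is $(\epsilon_C,\delta)$-PAC with*

$$\epsilon_C=\frac{2C}{(1-\gamma)T},\qquad\delta=\frac L\gamma\exp\Big[-\frac{c\,\gamma^2T}{H^*}\Big].$$

*Moreover, $H^*\le\lceil\log_uL\rceil\,\tilde H_2(w,L,u)$ for every $u\in(1,L]$.*

**Table 4.1.** Comparison of PPR with PSS$(u)$.

| Algorithm | $\epsilon_C$ | Order of the error exponent |
|---|---|---|
| PSS$(u)$ | $8\lceil\log_uL\rceil C/T$ | $T/(\lceil\log_uL\rceil\tilde H_2(w,L,u))$ |
| PSS$(2)$ | $8\lceil\log_2L\rceil C/T$ | $T/(H_2\log L)$ |
| PSS$(L)$ | $8C/T$ | $T\Delta_{1,2}^2/L$ |
| PPR, $\gamma=1/3$ | $3C/T$ | $T/H^*$, at least each entry above |
| PPR, any $\gamma$ | $2C/((1-\gamma)T)$ | $\gamma^2T/H^*$ |

**BAI without corruptions.** For $C=0$, take $\gamma=1$ and $\epsilon=\Delta_{1,2}$. The failure probability is at most $L\exp[-cT/(MH_2)]$, so PPR retains the order of the exponent of SH.

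**Comparisons under corruptions.** Consider the instance with $\Delta_{1,2}=1/(2\sqrt L)$ and $\Delta_{1,i}=1/2$ for $i\ge3$. Let the CPS be $\Delta_{1,2}/100$. The exponent of PPR has order $T/(L\log L)$.

The guarantee of PSS$(u)$ identifies the best item only if $\lceil\log_uL\rceil\le12$, that is, only if $u\ge L^{1/12}$. Its exponent in (1.1) is then $O(T/L^{13/12})$. At a CPS of $\Delta_{1,2}/10$, only $u=L$ qualifies, with exponent $O(T/L^2)$. At a CPS of $\Delta_{1,2}/4$, no $u$ qualifies. The order of the exponent of PPR is the same in all three cases.

On this instance $H_{\rm BOB}=\Theta(L^{3/2})$. Thus the guarantee of PPR *with* corruptions is also polynomially better than the rate $T/H_{\rm BOB}$ *without* them.

### 4.2 Lower Bounds

The instances below use reward distributions on $[0,1]$ that are not Bernoulli. All the attacks are fixed in advance. We say that an algorithm *fails* if it does not output the best item.

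**The threshold.** Zhong et al. (2021) show, with Bernoulli instances, that BAI is impossible when $C/T>2\Delta_{1,2}$. An elementary attack reaches the threshold of Theorem 4.1.

**Theorem 4.3.** *For every $\Delta\in(0,1]$, every $T$ and every algorithm, there are an instance with $\Delta_{1,2}=\Delta$ and an adversary with $C=\Delta T/2$ on which the algorithm fails with probability at least $1-1/L$.*

**The exponent below the threshold.** The next bound uses a family of instances that depends neither on $T$ nor on the algorithm.

**Theorem 4.4.** *Fix $L\ge2$ and $\gamma\in(0,1]$. There are $L$ instances, each with an adversary whose CPS is $(1-\gamma)\Delta_{1,2}/2$, such that for every $T$ every algorithm fails on one of them with probability at least*

$$\frac14\exp\Big[-\frac{512\,\gamma^2T}{MH_2}\Big]\ \ge\ \frac14\exp\Big[-\frac{512\,\gamma^2T}{H^*}\Big].$$

*Here $\Delta_{1,2}$, $H_2$ and $H^*$ refer to the instance in question.*

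Hence the exponent in Theorem 4.1 is minimax optimal up to an absolute constant, even among algorithms that know $\gamma$.

**Corruption does more than shrink the gaps.** Let $H_2^{\rm res}=\max_{i\ne1}i/(\Delta_{1,i}-2C/T)^2$. This is at most $H_2/\gamma^2$ when $C/T\le(1-\gamma)\Delta_{1,2}/2$, and it can be much smaller. However, an exponent of order $T/(H_2^{\rm res}\log L)$ is not achievable.

**Theorem 4.5.** *Fix $L\ge3$. For every $T$ and every algorithm, there are an instance and an adversary with $C/T<\Delta_{1,2}/2$ and $H_2^{\rm res}\le1024L$ on which the algorithm fails with probability at least $\frac14\exp[-6\lceil T/\sqrt L\rceil/L]$.*

## 5 Proof Sketch of Theorem 4.1

This section fixes the notation and states five lemmas. Complete proofs of all results are in Appendix C.

Replacing $\epsilon$ by the smallest gap that is at least $\epsilon$ changes neither the event nor $H(\epsilon)$, and it preserves the hypothesis. So we assume that $\epsilon$ is one of the gaps. Put $H=H(\epsilon)$ and $\sigma_i=\max\{\Delta_{1,i},\epsilon\}$. Let $J\ge7$ be the integer with $\gamma/256<2^{-J}\le\gamma/128$, and set

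$$\beta=2^{-J},\qquad z=\frac{2^{-27}\beta^2T}{H},\qquad\lambda_i=\frac{2^{-27}\beta}{H\sigma_i},\qquad\text{so that}\quad\frac z{\lambda_i}=\beta\sigma_iT .$$

All five lemmas assume the hypothesis of Theorem 4.1 and

$$z\ge12\ln(L/\beta). \tag{5.1}$$

The theorem will be trivial when (5.1) fails. We call phases $0,\dots,J$ *late* and the other phases *early*.

**Feasibility.** We first collect some deterministic facts.

**Lemma 5.1.**

*(a) Level $k$ never holds more than $2^k$ items, and $\ell_t(i)\ge1/(2h_{k_t(i)})$.*

*(b) We have $\min\{Mj,L\}\le H\sigma_j^2$ for all $j$. Also $H\ge L$ and $2\le H\epsilon^2\le L$.*

*(c) We have $z\ge M$, $E\ge J+1$, and $N_m\ge2^{21}zH/M$ for $1\le m\le J+1$.*

*(d) We have $2^{-m-2}T\le n_m\le2^{-m-1}T$ for $0\le m\le E$, so the phases fit into $T$ steps. Also $n_0\ge(1/2-\beta)T$ and $\sum_{m>J}n_m\le\beta T/2$.*

**Sampling variance.** Define $\xi_t(i)=\hat W_t(i)-w(i)-c_t(i)$ and

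$$Z_m(i)=\frac1{n_m}\sum_{t\in I_m}\xi_t(i),\qquad d_m(i)=\frac1{n_m}\sum_{t\in I_m}(\bar c_t-c_t(i)),\qquad V_m(i)=\sum_{t\in I_m}\frac1{p_t(i)} .$$

Then

$$\hat w_m(i)=w(i)+\kappa_m-d_m(i)+Z_m(i),\qquad0\le d_m(i)\le2\kappa_m. \tag{5.2}$$

The quantity $d_m(i)$ bounds how much the adversary favours any other item over $i$. For $0\le m\le J$, put

$$S_m(i)=48\,(\sigma_i+d_{m+1}(i)).$$

This number is determined before phase $m$ starts. The next lemma is the core of the analysis. It says that the variance of an item is large only if the adversary pays for it.

**Lemma 5.2.** *Fix $i\in[L]$. We always have*

$$S_m(i)\le432\cdot2^m\sigma_i\quad(0\le m\le J),\qquad\sum_{m=0}^Jn_mS_m(i)\le240\,\sigma_iT. \tag{5.3}$$

*With probability at least $1-(2J+1)e^{-z}$, for all $0\le m\le J$ and $t\in I_m$,*

$$p_t(i)\ge2\lambda_i,\qquad\lambda_iV_m(i)\le2^{-9}\beta\,n_mS_m(i)\Big(1+\frac{d_m(i)}{\sigma_i}\Big). \tag{5.4}$$

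**Concentration.** We need control of the noise on every set of late phases, and of the cap on the early phases.

**Lemma 5.3.** *There is an event $\mathcal E$ of probability at least $1-8(L/\beta)e^{-z}$ on which the following hold. For all $i\in[L]$ and all $\mathcal A\subseteq\{0,\dots,J\}$, we have (5.4) and*

$$\Big|\sum_{m\in\mathcal A}n_mZ_m(i)\Big|\le\lambda_i\sum_{m\in\mathcal A}V_m(i)+\beta\sigma_iT, \tag{5.5}$$

$$\lambda_i\sum_{m\in\mathcal A}\sum_{t\in I_m}\hat W_t(i)^2\le2\lambda_i\sum_{m\in\mathcal A}V_m(i)+\beta\sigma_iT. \tag{5.6}$$

*In addition,*

$$\sum_{m>J}n_m\big(\bar y_m-w(1)-\kappa_m\big)_+\le\beta\epsilon T. \tag{5.7}$$

**Scores of the suboptimal items.** In a late phase, the adversary can enlarge the variance of item $i$ by making $d_m(i)$ large. By (5.2), this also lowers the estimate of $i$, which offsets the extra noise. In an early phase, the cap takes over.

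**Lemma 5.4.** *On $\mathcal E$, every item $i$ with $\Delta_{1,i}\ge\epsilon$ satisfies*

$$n_0f(i)\le n_0w(i)+\sum_{m=1}^En_m\max\{\kappa_0,\kappa_m\}+3\beta\Delta_{1,i}T .$$

**Score of the optimal item.** For item $1$, we use only phase $0$ and the late phases that are less corrupted than phase $0$. On these phases the variance is small, and a regret bound shows that the cap costs little.

**Lemma 5.5.** *On $\mathcal E$,*

$$n_0f(1)\ge n_0w(1)-\sum_{m=1}^En_m\min\{\kappa_0,\kappa_m\}-41\beta\epsilon T .$$

**Bounds.** Subtracting these inequalities and using (3.2) gives $f(1)>f(i)$ whenever $\Delta_{1,i}\ge\epsilon$. Appendix C.6 completes the calculation.

## 6 Conclusion

**Summary and Future Work.** For rewards in $[0,1]$, the CPS threshold for BAI is exactly $\Delta_{1,2}/2$. At relative distance $\gamma$ below it, the minimax error exponent has order $\gamma^2T/(H_2\log L)$. One algorithm attains this order for all $\gamma$ at once. In particular, the optimality gap need not depend on $L$, as Zhong et al. (2021) conjectured, even if one insists on the exponent of SH.

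Our results are theoretical, and the constant $c$ is too small to give numerical guarantees at practical horizons. A sharper constant would be valuable. So would an instance-by-instance description of the achievable exponents, since our optimality statement is minimax. Without corruptions, Zhao et al. (2023) obtain faster rates when many items are near-optimal. We do not know whether this acceleration persists up to the corruption threshold.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $M$, $h_k$ | $\lceil\log_2L\rceil$ and $\min\{M2^k,L\}$ |
| $I_m$, $n_m$ | steps of phase $m$ and their number |
| $B_m$, $N_m$ | number and length of the blocks of phase $m$ |
| $\ell_t$, $\mu_m$, $\rho_t$ | ladder, memory and expert distributions |
| $\hat w_m(i)$, $\bar y_m$, $f(i)$ | phase estimate, cap and score |
| $\kappa_m$, $d_m(i)$ | phase averages of $\bar c_t$ and of $\bar c_t-c_t(i)$ |
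| $Z_m(i)$, $V_m(i)$ | average noise and variance proxy in phase $m$ |
| $\sigma_i$, $S_m(i)$ | $\max\{\Delta_{1,i},\epsilon\}$ and $48(\sigma_i+d_{m+1}(i))$ |
| $J$, $\beta$, $z$, $\lambda_i$ | parameters of the analysis (Section 5) |

## Appendix B: Useful Theorems

**Theorem B.1.** *Let $(X_t)_{t\le n}$ be adapted and $(v_t)_{t\le n}$ be predictable, with $\mathbb E[e^{X_t}\mid\text{past}]\le e^{v_t}$. Then $\mathbb P[\sum_tX_t\ge\sum_tv_t+x]\le e^{-x}$.*

This is Markov's inequality for the supermartingale $\exp\sum_{s\le t}(X_s-v_s)$.

**Theorem B.2** (Azuma–Hoeffding). *If $X_1,\dots,X_n$ are martingale differences with $|X_t|\le b$, then $\mathbb P[\sum_tX_t\ge b\sqrt{2nx}]\le e^{-x}$ for all $x>0$.*

**Theorem B.3** (change of measure). *Run one algorithm in two environments $\mathbb Q$ and $\mathbb P$. Suppose that the observation of item $i$ at step $t$ is drawn, independently of the past, from $Q_{t,i}$ and $P_{t,i}$ respectively. Put $K=\mathbb E_{\mathbb Q}\sum_t\mathrm{KL}(Q_{t,i_t}\Vert P_{t,i_t})$. If an event $A$ about the output has $\mathbb Q[A]\ge1/2$, then $\mathbb P[A]\ge\frac14e^{-2K}$.*

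Indeed, the chain rule and the data-processing inequality give $K\ge\mathbb Q[A]\ln(1/\mathbb P[A])-\ln2$. See Lattimore and Szepesvári (2020, Chapters 14–15).

We also use three elementary inequalities: $e^x\le1+x+x^2$ for $|x|\le1$, $e^x\le1+2x$ for $0\le x\le1$, and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$.

## Appendix C: Proofs of Main Results

We begin with a one-step estimate. Write

$$\xi_t(i)=\big(\hat W_t(i)-\tilde W_t(i)\big)+\big(W_t(i)-w(i)\big).$$

Given $(\mathcal G_{t-1},W_t,c_t)$, the first term has mean zero and variance at most $1/p_t(i)-1$. Given $\mathcal G_{t-1}$, the second term has mean zero, and its absolute value is at most $1$. Hence, for every adversary,

$$\mathbb E[\xi_t(i)\mid\mathcal G_{t-1}]=0,\qquad\mathbb E[\xi_t(i)^2\mid\mathcal G_{t-1}]\le\frac1{p_t(i)},\qquad|\xi_t(i)|\le\frac2{p_t(i)} .$$

Also $0\le\hat W_t(i)\le1/p_t(i)$ and $\mathbb E[\hat W_t(i)^2\mid\mathcal G_{t-1}]\le1/p_t(i)$. Therefore, for any $\mathcal G_{t-1}$-measurable $\theta\in[0,p_t(i)/2]$,

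$$\mathbb E\big[e^{\pm\theta\xi_t(i)}\mid\mathcal G_{t-1}\big]\le e^{\theta^2/p_t(i)},\qquad\mathbb E\big[e^{\theta^2\hat W_t(i)^2}\mid\mathcal G_{t-1}\big]\le e^{2\theta^2/p_t(i)}. \tag{C.1}$$

### C.1 Proof of Lemma 5.1

(a) We use induction over the blocks of a phase. Level $M$ holds at most $L\le2^M$ items. If $M>1$, then after an update level $1$ holds at most one item from level $1$ and one from level $2$. A level $1<k<M$ receives at most $2^{k-1}$ promoted items from level $k+1$ and at most $2^{k-1}$ relegated items from level $k-1$. It keeps none of its own. This proves the capacity bound.

Since $1/h_k\le1/(M2^k)+1/L$, it follows that $\sum_j1/h_{k_t(j)}\le2$. This gives the bound on $\ell_t(i)$.

(b) Let $j'\ge2$ be an item with gap $\epsilon$. If $\Delta_{1,j}\ge\epsilon$, the first claim follows from the definition of $H$. Otherwise $j<j'$, and $\min\{Mj,L\}\le\min\{Mj',L\}\le H\epsilon^2$. The last inequality also gives $H\epsilon^2\ge2$. The bound $H\epsilon^2\le L$ is immediate. The term $i=L$ in the definition of $H$ gives $H\ge L$.

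(c) By (5.1), $z\ge\log_2(2L)\ge M$. For $1\le m\le J+1$,

$$\frac T{2^{2m+3}M}\ge\frac{\beta^2T}{32M}=\frac{2^{22}zH}M\ge1 .$$

Now use $\lfloor x\rfloor\ge x/2$ for $x\ge1$. In particular, $T\ge32M$.

(d) For $1\le m\le E$, the bounds on $n_m$ follow from $x/2\le\lfloor x\rfloor\le x$. Summing the upper bounds gives $n_0\le T/2$ and $\sum_{m>J}n_m\le\beta T/2$. Finally, $\beta^2T\ge16M$, so

$$n_0\ge\sum_{m=1}^J(2^{-m-1}T-B_m)\ge\frac T2-\frac{\beta T}2-\frac{8M}\beta\ge\Big(\frac12-\beta\Big)T\ge\frac T4 .\qquad\square$$

### C.2 Proof of Lemma 5.2

We omit the item $i$ from $\sigma_i$, $\lambda_i$, $d_m(i)$, $S_m(i)$ and $V_m(i)$.

**(i) The deterministic bounds.** We have $\sum_mn_md_m\le2C\le\sigma T$. By Lemma 5.1(d), $d_{m+1}\le2^{m+3}\sigma$. Hence $S_m\le48(1+2^{m+3})\sigma\le432\cdot2^m\sigma$. Since $n_m\le4n_{m+1}$,

$$\sum_{m=0}^Jn_mS_m\le48\sigma T+192\sum_{m=0}^Jn_{m+1}d_{m+1}\le240\,\sigma T .$$

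This proves (5.3). Note also that $S_m\le144$, because $\sigma\le1$ and $d_{m+1}\le2$.

**(ii) One block.** Give level $k$ the *scale* $s_k=\sqrt{h_k/(8H)}$. By Lemma 5.1(b), $s_k\le1$.

Fix a phase $1\le m\le J+1$, and write $B=B_m$ and $N=N_m$. For a block $b$ of this phase, let $k_b$ be the level of item $i$. Let $d^{(b)}$ and $Z^{(b)}(j)$ be the block averages of $\bar c_t-c_t(i)$ and of $\xi_t(j)$. With $k=k_b$, let $F_b$ be the indicator of the event that

$$Z^{(b)}(i)\le-\frac{s_k}8,\quad\text{or at least }2^{k-3}\text{ items }j\text{ on level }k\text{ have }Z^{(b)}(j)\ge\frac{s_k}8 .$$

Condition on the history before the block. An item $j$ on level $k$ has $p_t(j)\ge1/(6h_k)$ throughout the block. For $0<x\le1$, apply (C.1) and Theorem B.1 with $\theta=x/(12h_k)$. This gives

$$\mathbb P[\pm Z^{(b)}(j)\ge x\mid\text{past}]\le e^{-\theta Nx+6h_k\theta^2N}=e^{-Nx^2/(24h_k)} .$$

At $x=s_k/8$, the right side is $e^{-N/(12288H)}$, which is at most $e^{-170z/M}$ by Lemma 5.1(c). Level $k$ holds at most $2^k$ items. Markov's inequality for the number of items with $Z^{(b)}(j)\ge s_k/8$ therefore yields

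$$\mathbb P[F_b=1\mid\text{past}]\le9e^{-170z/M}\le e^{-v},\qquad v:=\frac{24z}M\ge24. \tag{C.2}$$

*Claim. If $s_k\ge2\sigma$, $s_k\ge4d^{(b)}$ and $F_b=0$, then item $i$ moves to level $k-1$.*

To prove this, take any $j$ with $\Delta_{1,j}<s_k$. Then $\sigma_j<s_k$, so Lemma 5.1(b) gives $\min\{Mj,L\}<h_k/8$. Since $h_k/8<L$, we get $Mj<M2^k/8$, that is, $j<2^{k-3}$. So fewer than $2^{k-3}$ items have gap below $s_k$. Taking $j=1$ also shows that $k\ge4$.

Since $F_b=0$, fewer than $2^{k-3}$ items on level $k$ have $Z^{(b)}(j)\ge s_k/8$. Let $j$ be an item on level $k$ in neither of these two groups. The block estimate of $i$ minus that of $j$ is at least

$$\Delta_{1,j}-\Delta_{1,i}-d^{(b)}+Z^{(b)}(i)-Z^{(b)}(j)>s_k-\frac{s_k}2-\frac{s_k}4-\frac{s_k}8-\frac{s_k}8=0 .$$

Thus fewer than $2^{k-2}$ items on the level tie with or beat $i$, and $i$ is promoted. This proves the claim.

**(iii) A pathwise bound for one phase.** For $S>0$, define

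$$\phi_S(k)=\min\{1,s_k^2/S^2\},\qquad\Phi(k)=\sum_{k'=1}^k\phi_S(k') .$$

Then $\phi_S(k+1)\le2\phi_S(k)$, $\phi_S(k)\le s_k/S$, and $0\le\Phi\le M$.

Let $k_{B+1}$ be the level of $i$ after the last update, and let $\mathcal R=\{b:k_{b+1}\ge k_b\}$. If $b\notin\mathcal R$, then $\Phi(k_b)-\Phi(k_{b+1})=\phi_S(k_b)$. If $b\in\mathcal R$, then $\Phi(k_b)-\Phi(k_{b+1})\ge-2\phi_S(k_b)$. Telescoping gives

$$\sum_b\phi_S(k_b)\le M+3\sum_{b\in\mathcal R}\phi_S(k_b).$$

By the claim, each $b\in\mathcal R$ has $s_{k_b}<2\sigma$, or $s_{k_b}<4d^{(b)}$, or $F_b=1$. In the first two cases, $\phi_S(k_b)$ is at most $4\sigma^2/S^2$ and $4d^{(b)}/S$ respectively. Hence, on every sample path and for every $S>0$,

$$\sum_b\phi_S(k_b)\le M+12B\Big(\frac{\sigma^2}{S^2}+\frac{d_m}S\Big)+3\sum_b\phi_S(k_b)F_b. \tag{C.3}$$

**(iv) The noise failures.** Let $a_b\in[0,1]$ be determined before block $b$. By (C.2) and convexity,

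$$\mathbb E[e^{va_bF_b}\mid\text{past}]\le1+e^{-v}a_b(e^v-1)\le e^{a_b}.$$

By Theorem B.1, except with probability $e^{-z}$,

$$\sum_ba_bF_b\le\frac{\sum_ba_b+z}v\le\frac1{24}\Big(\sum_ba_b+M\Big). \tag{C.4}$$

We apply this with $a_b=1$ in phases $1,\dots,J+1$, and with $a_b=\phi_{S_m}(k_b)$ in phases $m=1,\dots,J$. The second choice is allowed because phase $m+1$ precedes phase $m$. All $2J+1$ inequalities hold with probability at least $1-(2J+1)e^{-z}$. Assume from now on that they do.

**(v) The memory.** Let $0\le m\le J$. Apply (C.3) to phase $m+1$ with $S=S_m$, and write $B=B_{m+1}$. We have $M\le B/8$. By the definition of $S_m$,

$$12\Big(\frac{\sigma^2}{S_m^2}+\frac{d_{m+1}}{S_m}\Big)\le\frac{12(\sigma+d_{m+1})}{S_m}=\frac14 .$$

By (C.4), $\sum_bF_b\le B/12$. Therefore $\sum_b\phi_{S_m}(k_b)\le5B/8$.

It follows that $s_{k_b}<S_m$ in at least $3/8$ of the blocks of phase $m+1$. In these blocks, $\ell_t(i)\ge1/(16Hs_{k_b}^2)\ge1/(16HS_m^2)$. Hence $\mu_m(i)\ge3/(128HS_m^2)$, and

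$$\frac1{p_t(i)}\le128HS_m^2\qquad(t\in I_m). \tag{C.5}$$

Since $\beta S_m/\sigma\le432$ and $S_m\le144$, we obtain

$$\frac\lambda{p_t(i)}\le\frac{2^{-20}\beta S_m^2}\sigma\le2^{-20}\cdot432\cdot144<\frac12 .$$

This is the first part of (5.4).

**(vi) The variance.** Let $1\le m\le J$. Apply (C.3) to phase $m$ with $S=S_m$, and use (C.4) to absorb the last term into the left side. This gives

$$\sum_b\phi_{S_m}(k_b)\le14\Big[M+B_m\Big(\frac{\sigma^2}{S_m^2}+\frac{d_m}{S_m}\Big)\Big].$$

In block $b$, we have $1/p_t(i)\le6h_{k_b}=48Hs_{k_b}^2$. Together with (C.5), this gives $1/p_t(i)\le128HS_m^2\phi_{S_m}(k_b)$. Since $N_mM=2^{-m-2}n_m$ and $2^{-m-2}S_m\le108\sigma$,

$$
\begin{aligned}
V_m&\le1792\,Hn_m\big(2^{-m-2}S_m^2+\sigma^2+d_mS_m\big)\\
&\le1792\,Hn_mS_m(109\sigma+d_m)\ \le\ 2^{18}Hn_mS_m(\sigma+d_m).
\end{aligned}
$$

For $m=0$, the same final bound follows from (C.5) and $S_0\le432\sigma$. Multiplying by $\lambda$ gives the second part of (5.4). $\square$

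### C.3 Proof of Lemma 5.3

Fix $i$ and $\mathcal A$, and define the predictable sequence

$$\theta_t=\lambda_i\,\mathbb I\Big\{t\in\bigcup_{m\in\mathcal A}I_m,\ \ p_t(i)\ge2\lambda_i\Big\}.$$

Apply (C.1) and Theorem B.1, with $x=z$, to each of the sequences $\theta_t\xi_t(i)$, $-\theta_t\xi_t(i)$ and $\theta_t^2\hat W_t(i)^2$. When (5.4) holds, $\theta_t=\lambda_i$ throughout the phases in $\mathcal A$. Dividing by $\lambda_i$ then gives (5.5) and (5.6). A union bound over $i$, $\mathcal A$ and the three sequences costs $3L2^{J+1}e^{-z}$.

Next consider a step $t$ of a phase $m\ge1$. Since $p_t\ge\rho_t/3$, we have $y_t\in[0,3]$. Thus

$$\zeta_t:=\sum_j\rho_t(j)\xi_t(j)=y_t-\sum_j\rho_t(j)\big(w(j)+c_t(j)\big)$$

is a martingale difference with $|\zeta_t|\le4$. It satisfies $y_t\le w(1)+\bar c_t+\zeta_t$.

By Theorem B.2, we have $\sum_{t\in I_m}\zeta_t\le\sqrt{32n_mmz}$ for all $m\ge1$, except with probability $\sum_{m\ge1}e^{-mz}\le2e^{-z}$. In that case the left side of (5.7) is at most

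$$4\sqrt{Tz}\sum_{m\ge1}\sqrt{m2^{-m}}\le36\sqrt{Tz}\le\frac{\beta T}{\sqrt H}\le\beta\epsilon T .$$

Including the events of Lemma 5.2 for all items, and using $J\ge7$, the total failure probability is at most

$$\big[L(2J+1)+6L2^J+2\big]e^{-z}\le8(L/\beta)e^{-z}.\qquad\square$$

### C.4 Proof of Lemma 5.4

Here $\sigma_i=\Delta_{1,i}$. For $m\ge1$, put $Y_m=\min\{\hat w_m(i),\bar y_m\}$, and put $Y_0=\hat w_0(i)$. Let $e_m=(Y_m-w(i)-\kappa_m)_+$. Then

$$\max\{Y_0,Y_m\}\le w(i)+\max\{\kappa_0,\kappa_m\}+e_0+e_m .$$

Since $\sum_{m\ge1}n_m=n_0$, it suffices to prove that $\sum_{m=0}^En_me_m\le3\beta\sigma_iT$.

*Late phases.* By (5.2), $e_m\le(Z_m(i)-d_m(i))_+$. By (5.3), $2^{-9}\beta S_m(i)/\sigma_i\le1$ for $m\le J$. So (5.4) implies

$$\lambda_iV_m(i)\le2^{-9}\beta n_mS_m(i)+n_md_m(i).$$

Apply (5.5) to $\mathcal A=\{0\le m\le J:Z_m(i)>d_m(i)\}$. The terms $n_md_m(i)$ cancel, and (5.3) gives

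$$\sum_{m=0}^Jn_me_m\le2^{-9}\beta\sum_{m=0}^Jn_mS_m(i)+\beta\sigma_iT\le\tfrac32\beta\sigma_iT .$$

*Early phases.* We have $e_m\le\sigma_i+(\bar y_m-w(1)-\kappa_m)_+$. By Lemma 5.1(d) and (5.7),

$$\sum_{m>J}n_me_m\le\tfrac12\beta\sigma_iT+\beta\epsilon T\le\tfrac32\beta\sigma_iT .\qquad\square$$

### C.5 Proof of Lemma 5.5

All quantities refer to item $1$, for which $\sigma_1=\epsilon$. Write $\lambda=\lambda_1$. Note that $\kappa_0\le C/n_0\le2\epsilon$. Let

$$\mathcal L=\{1\le m\le J:\kappa_m<\kappa_0\}.$$

For $m\in\mathcal L\cup\{0\}$, we have $d_m\le2\kappa_m\le4\epsilon$. By (5.3) and (5.4),

$$\lambda\sum_{m\in\mathcal L\cup\{0\}}V_m\le2^{-9}\beta\cdot5\cdot240\,\epsilon T\le3\beta\epsilon T. \tag{C.6}$$

**(i) The cost of the cap.** We show that

$$R:=\sum_{m\in\mathcal L}n_m(\hat w_m(1)-\bar y_m)_+\le35\beta\epsilon T. \tag{C.7}$$

We use the potential argument of Gaillard et al. (2014). The initial weights sum to at most $1$, since $\sum_{\mathcal A}3^{-\max\mathcal A}\le\sum_{m\ge1}2^{m-1}3^{-m}=1$. Every factor in (3.1) is at least $1/2$, because $y_t\le3$ and $\eta_r\le1/6$. An update changes the total weight by a multiple of $\sum_j\rho_t(j)(\hat W_t(j)-y_t)=0$. Hence every weight stays in $(0,1]$.

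Let $\mathcal A=\{m\in\mathcal L:\hat w_m(1)>\bar y_m\}$. If $\mathcal A$ is empty, then $R=0$, so assume that it is not. By Lemma 5.1(b),

$$\lambda^2LT=\frac{2^{-27}zL}{H\epsilon^2}\in\big[2^{-27}z,\ 2^{-28}zL\big],\qquad\text{whereas}\quad\eta_r^2LT=2^{-30}4^r .$$

So there is an $r\ge1$ with $\lambda/2<\eta_r\le\lambda$, and it satisfies $2^r\le2\sqrt{zL}$. Since $H\epsilon\ge2$, we have $\lambda\le1/6$, so $(1,r,\mathcal A)$ is an expert. By (5.1), its initial weight $U_0$ satisfies

$$\ln\frac1{U_0}\le\ln\big(2L\sqrt{zL}\,\beta^{-2}\big)\le3\ln\frac L\beta+\frac12\ln z\le\frac z2 .$$

Put $g_t=\hat W_t(1)-y_t$, so that $g_t^2\le\hat W_t(1)^2+9$. In the sums below, $t$ ranges over the phases in $\mathcal A$. The final weight of the expert is at most $1$, so $\sum_t\ln(1+\eta_rg_t)\le z/2$. Using $\ln(1+x)\ge x-x^2$, then (5.6) and $n_m\le V_m$, we get

$$R=\sum_tg_t\le\frac z{2\eta_r}+\eta_r\sum_tg_t^2\le\beta\epsilon T+\Big(11\lambda\sum_{m\in\mathcal A}V_m+\beta\epsilon T\Big).$$

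Now (C.6) gives (C.7).

**(ii) The score.** By (5.2), $\hat w_m(1)\ge w(1)-\kappa_m+Z_m$. For $m\in\mathcal L$, the $m$-th maximum in $f(1)$ is therefore at least

$$w(1)-\kappa_m+Z_m-(\hat w_m(1)-\bar y_m)_+ ,$$

and here $\kappa_m=\min\{\kappa_0,\kappa_m\}$.

For every other $m\ge1$, the maximum is at least $\hat w_0(1)\ge w(1)-\kappa_0-|Z_0|$. If such an $m$ is late, then $\kappa_0=\min\{\kappa_0,\kappa_m\}$. The early phases contribute $\sum_{m>J}n_m\kappa_0\le\beta\epsilon T$. Altogether,

$$n_0f(1)\ge n_0w(1)-\sum_{m=1}^En_m\min\{\kappa_0,\kappa_m\}-\beta\epsilon T-n_0|Z_0|-\Big|\sum_{m\in\mathcal L}n_mZ_m\Big|-R .$$

Apply (5.5) to $\{0\}$ and to $\mathcal L$. By (C.6), the two noise terms total at most $5\beta\epsilon T$. With (C.7), the total loss is at most $(1+5+35)\beta\epsilon T$. $\square$

### C.6 Final Steps to Prove Theorem 4.1 and Corollary 4.2

Assume (5.1), and let $\Delta_{1,i}\ge\epsilon$. Then $C\le(1-\gamma)\Delta_{1,i}T/2$. On $\mathcal E$, Lemmas 5.4 and 5.5, together with (3.2) and Lemma 5.1(d), give

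$$n_0\big(f(1)-f(i)\big)\ge n_0\Delta_{1,i}-C-44\beta\Delta_{1,i}T\ge\Big(\frac\gamma2-45\beta\Big)\Delta_{1,i}T>0 .$$

So no such item is output on $\mathcal E$. Writing $P=\mathbb P[\Delta_{1,i_{\rm out}}\ge\epsilon]$, we obtain

$$P\le\frac{8L}\beta e^{-z}\le\frac L\beta e^{-z/12}.$$

If (5.1) fails, the last expression exceeds $1$. Hence $P\le(L/\beta)e^{-z/12}$ for every $T$.

Now $L/\beta\le256L/\gamma\le(L/\gamma)^9$ and $z\ge2^{-43}\gamma^2T/H$. Therefore

$$P\le P^{1/9}\le\frac L\gamma e^{-z/108}\le\frac L\gamma\exp\Big[-\frac{2^{-50}\gamma^2T}H\Big].$$

This proves Theorem 4.1.

For the corollary, apply the theorem with $\epsilon$ equal to the smallest gap that exceeds $\epsilon_C$. If there is no such gap, there is nothing to prove. For the last assertion, put $M_u=\lceil\log_uL\rceil$. Since $L\le u^{M_u}$ and $\lceil\log_2u\rceil\le u$ for $u>1$, we have $M\le\lceil\log_2u\rceil M_u\le uM_u$. Hence $\min\{Mi,L\}\le M_u\min\{ui,L\}$ for all $i$. $\square$

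### C.7 Proof of Theorem 4.3

In the remaining proofs, the item labels are not ordered by mean.

In instance $j\in[L]$, item $j$ has the constant reward $(1+\Delta)/2$, and all other items have the constant reward $(1-\Delta)/2$. The adversary moves every reward to $1/2$, at a cost of $\Delta/2$ per step. The output then has the same law in all $L$ instances. Some item $j$ is output with probability at most $1/L$, and instance $j$ proves the claim. $\square$

### C.8 Proof of Theorem 4.4

**(i) The instances.** For $|x|\le1/8$, let $D(x)$ be the law on $\{1/4,3/4\}$ with mean $1/2+x$. For $0\le x\le1/8$,

$$\mathrm{KL}\big(D(-x)\Vert D(x)\big)=4x\ln\frac{1+4x}{1-4x}\le64x^2 .$$

Put $x_1=0$ and $x_j=\frac\gamma8(\gamma/2)^{L-j}$ for $2\le j\le L$. For $j\in[L]$, set

$$\Delta^{(j)}=\frac{x_{\max\{j,2\}}}\gamma,\qquad\kappa^{(j)}=\frac{(1-\gamma)\Delta^{(j)}}2\le\frac1{16}.$$

In instance $j$, the reward of item $j$ has law $D(x_j)$ shifted up by $\kappa^{(j)}$. The reward of each item $i\ne j$ has law $D(-x_i)$ shifted down by $\kappa^{(j)}$. The gap of item $i$ is $2\kappa^{(j)}+x_j+x_i$, so the smallest gap is $\Delta^{(j)}$.

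The adversary undoes the shifts, at a cost of $\kappa^{(j)}$ per step. The observations in instances $1$ and $j\ge2$ then differ only at item $j$, where their laws are $D(-x_j)$ and $D(x_j)$.

**(ii) Their complexity.** Consider instance $j\ge2$. An item $i<j$ has rank at most $j$ and gap at least $\Delta^{(j)}$. An item $i>j$ has rank $i$ and gap at least $x_i\ge2^{i-j}\Delta^{(j)}$. Since $i4^{j-i}\le j$ for $i>j$, the value of $H_2$ in this instance satisfies

$$H_2^{(j)}\le\frac{j\gamma^2}{x_j^2}.$$

**(iii) Change of measure.** If the algorithm fails on instance $1$ with probability at least $1/2$, we are done. Otherwise it outputs item $1$ on that instance with probability at least $1/2$.

We have $\sum_{j=2}^L1/j\ge\frac12\lfloor\log_2L\rfloor\ge M/4$. Hence some item $j\ge2$ is pulled at most $4T/(jM)$ times in expectation in instance $1$. Apply Theorem B.3 with instance $1$ as $\mathbb Q$ and instance $j$ as $\mathbb P$. Then

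$$K\le\frac{256\,Tx_j^2}{jM}\le\frac{256\,\gamma^2T}{MH_2^{(j)}} .$$

In instance $j$, the algorithm thus outputs the suboptimal item $1$ with probability at least $\frac14\exp[-512\gamma^2T/(MH_2^{(j)})]$. The second inequality of the theorem follows from $H^*\le MH_2$. $\square$

### C.9 Proof of Theorem 4.5

Put $\gamma=L^{-1/2}$ and $\tau=\lceil\gamma T\rceil$. Let $D_0$ be uniform on $[3/8,1/2]$, and let $D_1$ be uniform on $[1/4,3/4]$.

Run the algorithm for $\tau$ steps with all observations drawn from $D_0$. There are two items $a,b$ whose total expected number of pulls is at most $2\tau/L$. Let $\mathbb Q$ be the environment that starts in this way and, after step $\tau$, switches items $a$ and $b$ to $D_1$. Exchanging their names if necessary, we have $\mathbb Q[i_{\rm out}\ne a]\ge1/2$.

Now define an instance. Item $a$ has law $D_1$ shifted up by $1/32$, item $b$ has law $D_1$ shifted down by $1/32$, and all other items have law $D_0$. Item $a$ is the best item, item $b$ has gap $1/16$, and the others have gap $3/32$.

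The adversary does nothing for $\tau$ steps and undoes both shifts afterwards. The budget $C=(1-\gamma)T/32$ suffices. After subtracting $2C/T$, the gap of $b$ is $\gamma/16$ and the other gaps are at least $1/32$. Hence $H_2^{\rm res}\le\max\{512L,1024L\}=1024L$.

The resulting observations differ from those under $\mathbb Q$ only at items $a$ and $b$ during the first $\tau$ steps. The divergence of $D_0$ from either shifted law is $\ln4$. So $K\le2\tau(\ln4)/L\le3\tau/L$, and Theorem B.3 gives

$$\mathbb P[i_{\rm out}\ne a]\ge\tfrac14e^{-6\tau/L}.\qquad\square$$
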